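\documentclass[pra,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathbb{W}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mC}{\mathcal{C}}

\begin{document}

\title{SWAP Tests Are Universal for Quantum Operations\\ with Unitary and Antiunitary Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schur sampling, optimal qubit cloning, and optimal conversion of mixed qubits can all be performed with SWAP tests and maximally mixed ancillas. We determine the full power of these resources. For qudits of any fixed dimension $d$, an operation on unknown, possibly entangled inputs can be approximated arbitrarily well by adaptive SWAP tests, maximally mixed ancillas, and discarding if and only if it is covariant under all collective unitary and antiunitary transformations. If its Choi matrices also have full rank, it can be realized exactly. If a covariant operation has an ordinary circuit of size $T$ with $w$ input and output wires, then $[T+\poly(w/\eps)]\polylog(T/\eps)$ tests give error $\eps$, with degrees depending on $d$. For a fixed covariant operation on permutation-invariant inputs, $\polylog(1/\eps)$ tests suffice. Supplying copies of one more state enlarges the approximable operations to precisely those covariant under its stabilizer, and every closed subgroup arises in this way. In particular, SWAP tests come arbitrarily close to the optimal performance for purification, cloning, concentration, and dilution in every dimension, without extra input copies.
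\end{abstract}

\maketitle

How much can be done to unknown quantum systems by comparing them two at a time? The elementary comparison is the SWAP test, which projects two qudits onto their symmetric or antisymmetric subspace. It has no adjustable parameter and refers to no basis. It is best known as a way to estimate overlaps, but recent work shows that it does much more.

Brahmachari et al.\ used random SWAP tests for unitary Schur sampling of qubits \cite{BHPM}, and hence for the optimal purification of Cirac et al.\ \cite{Cirac}. Schur sampling was later extended to qudits \cite{BJPM}. Kazi and Marvian \cite{KM} determined the optimal linear rates for changing the purity of unknown qubits. They observed that their concentration and dilution protocols, including Werner's cloner \cite{Werner}, need only SWAP tests and maximally mixed ancillas. Each of these constructions is tailored to one task, and each uses only the permutation-invariant part of its input.

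\medskip
\noindent\emph{Question 1:} Which operations on unknown quantum inputs can be realized with SWAP tests and maximally mixed ancillas?
\medskip

A second line of work concerns computation. Freedman, Hastings, and Shokrian Zini \cite{FHS} proved that qubit SWAP tests supplemented by Pauli gates are computationally universal, and conjectured that the gates are unnecessary. Rudolph and Virmani \cite{RV} proved the conjecture. A computation, however, starts from known states, which can be prepared again when a step fails. An unknown input is given only once, and a SWAP test against a pure reference state already disturbs it. Computational universality therefore does not settle Question 1, even for qubits, or its quantitative counterpart.

\medskip
\noindent\emph{Question 2:} How many SWAP tests does such an operation need, compared with the number of gates on an unrestricted quantum computer?
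\medskip

Here we answer Question 1 in every dimension: symmetry is the only obstruction. For Question 2, we show that at fixed dimension the overhead is polylogarithmic, apart from a polynomial cost for handling the inputs and outputs.

\medskip
\noindent\emph{The model.} Fix $d\ge2$. A \emph{protocol} acts on $n$ input qudits by three kinds of steps:
\begin{itemize}
\item append a qudit in the state $I/d$;
\item measure any pair with the projectors $P^\pm=(I\pm S)/2$, where $S$ is the swap, keeping both qudits;
\item discard a qudit.
\end{itemize}
A classical controller, which may toss coins of any bias, chooses each step from the earlier outcomes. At the end it names an ordered list of $m$ output qudits and reports a label $y$ from a finite set. Permutations are mere relabelings. The \emph{cost} is the worst-case number of tests and ancillas, and must be finite. A protocol realizes an instrument $\mE=\{\mE_y\}$, that is, a family of completely positive maps whose sum is a channel. Errors are measured in diamond norm, with the label included in the output.

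The \emph{Wigner group} $\W$ consists of the maps
\begin{equation}
g(X)=UXU^\dagger\qquad\text{and}\qquad g(X)=UX^{\mathsf T}U^\dagger ,\qquad U\in\mathrm U(d).
\end{equation}
On states, these are the unitary and antiunitary transformations. We also write $g$ for the collective action $g^{\otimes n}$. An instrument is \emph{$\W$-covariant} if $g\circ\mE_y=\mE_y\circ g$ for all $g$ and $y$. The \emph{twirl} of an instrument is $\mE^{\W}=\int_{\W}dg\;g\circ\mE\circ g^{-1}$.

\medskip
\noindent\emph{Universality of the SWAP test.} Our first result is a complete characterization.

\begin{theorem}[characterization]\label{thm:char}
An instrument can be approximated arbitrarily well by protocols if and only if it is $\W$-covariant. If it is $\W$-covariant and every $\mE_y$ has a positive definite Choi matrix, then some protocol realizes it exactly.
\end{theorem}

The antiunitary condition is a real restriction: it excludes the $\mathrm{SU}(d)$-invariant gate $e^{i\pi S/4}$. Approximation is also unavoidable in general. There are only countably many deterministic protocols, and unitary channels are extreme points, so only countably many of them are realized exactly. Yet all the gates $e^{\theta(C-C^{-1})}$ are $\W$-covariant, where $C$ is the cyclic shift of three qudits.

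For Question 2, consider ordinary circuits, built from ancillas $\ket0$, arbitrary one- and two-qudit gates, discarding, and final measurements in the computational basis. The gates need not have any symmetry. The size of a circuit is its number of locations, including idle steps.

\begin{theorem}[cost]\label{thm:cost}
Let $\mC$ be the instrument of a circuit of size $T$ with at most $w\ge1$ input and output wires, counting measured outputs. Then $\mC^{\W}$ can be realized within error $\eps$ at cost
\begin{equation}
\bigl[T+\poly(w/\eps)\bigr]\polylog(T/\eps).
\end{equation}
The degrees and constants depend only on $d$. In particular, the bound holds for $\mC$ itself if $\mC$ is $\W$-covariant.
\end{theorem}

Convergence is much faster for inputs such as $\rho^{\otimes n}$. Let $\mP$ be the channel that permutes the inputs uniformly at random.

\begin{theorem}[permutation-invariant inputs]\label{thm:pi}
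For every $\W$-covariant instrument $\mE$, the instrument $\mE\circ\mP$ can be realized within error $\eps$ at cost $\polylog(1/\eps)$, with degree and constant depending on $\mE$.
\end{theorem}

\noindent\emph{The protocol.} The central difficulty is to rotate an unknown qudit without measuring it. We do this in three steps.

\smallskip
\noindent\textbf{(i) Rewinding.} Take every ancilla from a $d$-qudit singlet, and discard nothing. One data qudit and all these ancillas then carry a single copy of the defining representation of $\mathrm{SU}(d)$. SWAP tests cannot disturb the state of this representation. Hence, however large the attempted procedure, a failure can be undone by extracting singlets until one qudit remains. Postselection on a single unknown qudit is thus possible at polynomial cost.

\smallskip
\noindent\textbf{(ii) A random reflection with a record.} With postselection, we generate many copies of a Haar-random pure state $\phi$ and apply $I-2\phi$ to the data. Rewinding makes this deterministic. We cannot choose $\phi$, because it must be created from the singlets anew in every attempt. But we keep its remaining copies.

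\smallskip
\noindent\textbf{(iii) Steering.} Comparing these copies with a reference frame reveals which reflection occurred, without touching the data. Repetition drives the data along a random walk on the unitary group whose position we know. We stop when it is near the desired gate.

\smallskip
Single-qudit gates then give Bell measurements, and gate teleportation gives everything else. The reference frame is itself made by SWAP tests, so its orientation and handedness are uniformly random. This is why the result is the twirl of the circuit.

\medskip
\noindent\emph{Other symmetries.} The same measurement serves every smaller symmetry group.

\begin{theorem}[one extra state]\label{thm:galois}
Suppose protocols may also append copies of a state $\tau$ of finitely many qudits, and let $\Gamma=\{g\in\W:g(\tau)=\tau\}$. An instrument can then be approximated arbitrarily well if and only if it is $\Gamma$-covariant. Every closed subgroup of $\W$ is the stabilizer of some such $\tau$.
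\end{theorem}

For example, let $\Pi_\pm$ project onto the $e^{\pm2\pi i/3}$ eigenspaces of $C$, and let $\tau_\pm=\Pi_\pm/\Tr\Pi_\pm$. These states are unitarily invariant, and transposition exchanges them. A supply of $\tau_+$ therefore gives all $\mathrm{SU}(d)$-covariant instruments. More generally, let any compact group act on a qudit. The free operations of its resource theory of asymmetry, between any numbers of such qudits, are approximated using SWAP tests and one free state besides $I/d$.

\medskip
\noindent\emph{Optimal state conversion.} For conversion of identical copies, the antiunitary symmetry costs nothing.

\begin{corollary}\label{cor:opt}
Let $\rho$ range over a unitarily invariant set of qudit states, with qudit targets obeying $\sigma(U\rho U^\dagger)=U\sigma(\rho)U^\dagger$. Suppose some channel converts $\rho^{\otimes N}$ into $\sigma(\rho)^{\otimes M}$ with worst-case trace distance, or infidelity, at most $\delta$. Then, at fixed $d$, a protocol of cost $\poly(N,M,1/\eps)$ achieves $\delta+\eps$.
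\end{corollary}

This covers cloning of pure and mixed qudits, and purity amplification toward any nondegenerate eigenvector \cite{LTHC}. It also shows that the optimal $\mathrm{SU}(d)$ conversion rates between qudit states, determined by Yamaguchi and Tajima \cite{YT}, are unchanged when only SWAP tests are allowed. Ref.~\cite{KM} showed this for qubit concentration and dilution.

\medskip
\noindent\emph{Conclusion.} The earlier SWAP-test protocols are instances of one principle: this single measurement approximates every operation that shares its symmetries.

Several ingredients come from earlier work. The recoverability of permutation-invariant states after SWAP tests, and the search for singlets, are due to Refs.~\cite{BHPM,BJPM}. Our rewinding lemma generalizes the way Ref.~\cite{KM} retries a failed cloning step, and is related to forced measurement of anyons \cite{BFN}. Building a frame from symmetric states and their overlaps follows Ref.~\cite{RV}. For qubits, postselected weak exchange operators and Bell measurements from SWAP tests and Pauli gates appear in Ref.~\cite{FHS}. The main new step is to rewind the creation of an entire reference state together with its action on the data, and then to steer the resulting walk. This gives access to inputs without permutation symmetry.

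Our exponents grow with $d$, and the specialized protocols remain much cheaper for their own tasks. We do not know whether the cost can be made polynomial in $d$, or polylogarithmic in $1/\eps$ for arbitrary inputs.

\newpage
\begin{center}\Large Supplementary Material\end{center}

The proofs are arranged as follows.
\begin{itemize}
\item Appendix \ref{app:conv} fixes conventions and constructs tests for total symmetry and antisymmetry.
\item Appendix \ref{app:herald} realizes every $\W$-covariant operation with a fixed, small success probability.
\item Appendix \ref{app:rewind} shows how to undo a failure, and proves Theorem \ref{thm:pi}.
\item Appendix \ref{app:frame} constructs random reflections and reference frames.
\item Appendix \ref{app:gates} turns these into arbitrary gates, and proves Theorem \ref{thm:char}.
\item Appendix \ref{app:cost} proves Theorem \ref{thm:cost}.
\item Appendix \ref{app:apps} proves Theorem \ref{thm:galois} and Corollary \ref{cor:opt}.
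\end{itemize}

\appendix

\section{Conventions and Symmetry Tests}\label{app:conv}

Throughout, $0<\eps<1/2$, and all constants and degrees may depend on $d$. It is enough to reach error $O(\eps)$.

We describe procedures in terms of ideal subroutines. If an adaptive procedure makes at most $Q$ calls, replacing each by an approximation within $\eps/Q$ changes the result by at most $\eps$. We use this without further comment. A protocol \emph{heralds} a map $\mF$ within $\eps$ if it has a ``success'' branch within $\eps$ of $\mF$. If its qudits are discarded on failure, the failure branch is then also within $\eps$ of the ideal one, so the same rule applies.

Schur--Weyl duality gives
\begin{equation}
(\mathbb C^d)^{\otimes k}=\bigoplus_\lambda Q_\lambda\otimes V_\lambda ,
\end{equation}
where $\lambda$ runs over Young diagrams with $k$ boxes and at most $d$ rows. The $Q_\lambda$ are inequivalent irreducible representations of $\mathrm{SU}(d)$, and the $V_\lambda$ are inequivalent irreducible representations of the permutation group. We call the summands \emph{sectors}. An operator is \emph{invariant} if it commutes with every $U^{\otimes k}$, or equivalently has the form $\bigoplus_\lambda I\otimes K_\lambda$.

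Let $\Pi_J$ be the symmetrizer, or the antisymmetrizer, of a set $J$ of $j$ qudits. Its average over all such sets commutes with both groups, so it is a scalar $c_\lambda$ on each sector. Evaluating the average on a fixed vector of one $\Pi_J$ gives
\begin{equation}\label{eq:avg}
c_\lambda\ge\binom kj^{-1}\ge k^{-j}\qquad\text{whenever $\Pi_J$ is nonzero on sector $\lambda$.}
\end{equation}

\begin{lemma}[symmetry tests]\label{lem:test}
Let $\Pi$ project onto the symmetric, or the antisymmetric, subspace of $k$ qudits. At cost $O(k^2\log(1/\eps))$ one can realize, within $\eps$, an instrument on these qudits whose accepting branch is $X\mapsto\Pi X\Pi$ and whose rejecting branch has invariant Kraus operators.
\end{lemma}

\begin{proof}
We treat the symmetric case; for the other, exchange the signs. Test $r$ independent, uniformly random pairs, and accept if every outcome is $+$. The tests preserve each sector, and they accept the range of $\Pi$ without changing it. On every other sector $P^-$ is nonzero. By Eq.~\eqref{eq:avg}, a state orthogonal to the range of $\Pi$ is accepted with probability at most $\beta=(1-k^{-2})^r$.

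Now imagine following acceptance by the measurement $\{\Pi,I-\Pi\}$, and counting its second outcome as a rejection. This instrument has the stated form. The second outcome occurs with probability at most $\beta$ on every input, so the two instruments differ by $O(\sqrt\beta)$.
\end{proof}

The \emph{singlet} is the antisymmetric state of $d$ qudits. Write it as
\begin{equation}
\ket s_{b\bar b}=d^{-1/2}\sum_{j=0}^{d-1}\ket j_b\ket{\bar\jmath}_{\bar b},
\end{equation}
where $b$ is one qudit, $\bar b$ denotes the other $d-1$, and the $\ket{\bar\jmath}$ form a real orthonormal basis of $\Lambda^{d-1}\mathbb C^d$. It is fixed by $\mathrm{SU}(d)$, and $b$ is maximally mixed. An antisymmetry test on $d$ fresh ancillas yields $\ket s$ with probability $d^{-d}$. Singlets therefore cost $\polylog(1/\eps)$.

The identity
\begin{equation}\label{eq:tele}
\bra s_{a\bar b}\,\bigl(\ket\psi_a\ket s_{b\bar b}\bigr)=d^{-1}\ket\psi_b
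\end{equation}
gives gate teleportation \cite{GC}. For a completely positive map $\mF$ on $n$ qudits, define its \emph{program state} by applying $\mF$ to the qudits $b$ of $n$ singlets and dividing by $q=\Tr\mF(I/d^n)$. Given this state, $n$ antisymmetry tests herald $d^{-2n}\mF/q$.

\section{Heralding Every Covariant Operation}\label{app:herald}

\begin{lemma}[heralding]\label{lem:herald}
Each of the following can be done within $\eps$ at cost $\polylog(1/\eps)$, with constants depending on the object concerned.
\begin{enumerate}
\item[(a)] Prepare a given $\W$-invariant state.
\item[(b)] Herald $d^{-2n}\mE$, for a given $\W$-covariant instrument $\mE$ on $n$ qudits.
\item[(c)] Herald $X\mapsto p\,KXK^\dagger$, for a given nonzero real invariant operator $K$ and some $p>0$ independent of $\eps$.
\end{enumerate}
\end{lemma}

We use Marin's theorem \cite{Marin}; see also Ref.~\cite{vM}. It states that if $\lambda$ is neither a hook nor equal to its conjugate diagram, then the Lie algebra generated by the transpositions acting on $V_\lambda$ contains $\mathfrak{sl}(V_\lambda)$. The representation is defined over $\mathbb Q$, so the real and complex versions are equivalent. We also use a technical lemma, proved afterward.

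\begin{lemma}[exchange filters]\label{lem:filter}
For each fixed real $x$, the program state of the operator $e^{xS}$ can be prepared within $\eps$ at cost $\polylog(1/\eps)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:herald}]
(a) Let $J$ be a $\W$-invariant state of $k$ qudits. By adding maximally mixed qudits, assume $k>d$. The operator $\sqrt J$ is real and invariant. Hence
\[
\ket\chi=d^{k/2}(\sqrt J\otimes I)\ket s^{\otimes k}
\]
is a real, $\mathrm{SU}(d)$-fixed purification of $J$. The real fixed vectors of $dk$ qudits form the real representation $V_\lambda$, where $\lambda$ is the $d\times k$ rectangle. This diagram is neither a hook nor self-conjugate.

The operators $e^{xS_{ij}}$, with $x$ real, generate a connected Lie group whose Lie algebra is generated by the $S_{ij}$. By Marin's theorem its action on $V_\lambda$ contains $\mathrm{SL}(V_\lambda)$, which is transitive on nonzero vectors. So $\ket\chi$ is obtained from $\ket s^{\otimes k}$ by a fixed finite product of such operators. Apply them by teleportation, using Lemma \ref{lem:filter}. They are invertible, so the whole sequence succeeds with a fixed positive probability. Thus $O(\log(1/\eps))$ attempts suffice.

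(b) The program state of each nonzero $\mE_y$ is $\W$-invariant, because $\mE_y$ is covariant and $\ket s$ is real and fixed by $\mathrm{SU}(d)$. The numbers $q_y=\Tr\mE_y(I/d^n)$ sum to one. Choose $y$ with probability $q_y$, prepare its program state by (a), and teleport.

(c) The map $X\mapsto KXK^\dagger$ is $\W$-covariant. Prepare its program state and teleport.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Let $\ket{c(t)}\propto(I+tS)\ket s\ket s$ be the program state of $I+tS$. We want $t=\tanh x$. A SWAP test on two singlets yields each of $\ket{c(\pm1)}$ with constant probability. Two antisymmetry tests can combine $\ket{c(t)}$ and $\ket{c(t')}$ in either of two ways.

\emph{Composition.} Teleporting the two qudits of one program through the other gives the program of $(I+tS)(I+t'S)$. For $|t|,|t'|<1$, this adds the values of $\operatorname{artanh}t$.

\emph{Contraction.} Put the programs on $(1\bar1,3\bar3)$ and $(2\bar2,4\bar4)$, and project $3\bar4$ and $4\bar3$ onto singlets. By Eq.~\eqref{eq:tele}, the result is the program of
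\[
\Tr_4\bigl[(I+t'S_{24})(I+tS_{14})\bigr]=(d+t+t')I+tt'S_{12}.
\]
This multiplies the values of $u=t/(d+t)$.

The values $t=1$ and $t=-1$ correspond to $u=1/(d+1)$ and $u=-1/(d-1)$. Balanced trees of contractions, of depth $O(\log k)$, therefore give
\[
u=(d+1)^{-k}\qquad\text{and}\qquad u=-(d+1)^{-k}/(d-1),\qquad k\ge2.
\]
Use the family with the sign of $x$. The corresponding values $x_k=\operatorname{artanh}t$ satisfy $|x_k|=\Theta((d+1)^{-k})$. A greedy expansion gives
\[
x=\sum_{k=2}^{l}n_kx_k+O(\eps),\qquad l=O(\log(1/\eps)),
\]
with bounded nonnegative integers $n_k$. Add these terms by a balanced tree of compositions. The complete tree has depth $O(\log l)$.

Every node succeeds with probability bounded below by a constant. Indeed, all parameters lie in $[-1,1]$, the operators $I$ and $S$ are linearly independent, and the resulting coefficient of $I$ is at least one. For compositions this holds because $tt'\ge0$. For contractions it holds because at most one parameter is negative.

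Prepare each node by repeatedly preparing its two children until their combination succeeds. The expected number of calls grows by at most a constant factor per level, so it is at most $B=\poly(l)$. Restart after $2B$ calls. By Markov's inequality, $O(\log(1/\eps))$ restarts suffice.
\end{proof}

\section{Rewinding a Failed Attempt}\label{app:rewind}

Let $\mP_\lambda$ project onto sector $\lambda$ and replace the state of $V_\lambda$ by the maximally mixed state. Then $\mP=\sum_\lambda\mP_\lambda$. For a set $\Lambda$ of sectors, write $\mP_\Lambda=\sum_{\lambda\in\Lambda}\mP_\lambda$.

\begin{lemma}[rewinding]\label{lem:rewind}
Let $\mE$ be an instrument defined on the sectors $\Lambda$ of $n$ qudits. Suppose a protocol of cost $L$ has a success branch $\mF$ with
\[
\|(\mF-p\,\mE)\circ\mP_\Lambda\|_\diamond\le\delta\le p/2 ,\qquad p>0.
\]
Then some protocol of cost $\poly(n,L,1/p,\log(1/\eps))$ realizes an instrument $\mE'$ with
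\[
\|(\mE'-\mE)\circ\mP_\Lambda\|_\diamond\le4\delta/p+\eps .
\]
\end{lemma}

For $n=1$, the channel $\mP$ is the identity. The lemma then applies to an arbitrary qudit, which may be entangled with other data.

\begin{proof}
A round begins by permuting the inputs at random and preparing $L$ singlets. Run the given protocol, taking each ancilla from a different singlet, and setting qudits aside instead of discarding them. On success, keep only the outputs. This branch is $\mF\circ\mP$.

On failure, we hold $n+dL$ qudits, from which we remove $L$ singlets. Choose $d$ qudits uniformly at random and test them for antisymmetry. If the test accepts, they are in the pure state $\ket s$, and we discard them. Otherwise keep them. Repeat.

Suppose $j\ge1$ singlets remain to be removed. Every Kraus operator from the input to the present $n+dj$ qudits intertwines the actions of $\mathrm{SU}(d)$. The state is therefore supported on diagrams obtained from $n$-box diagrams by adding $j$ columns of height $d$. Each such sector contains a vector with a singlet as a tensor factor. By Eq.~\eqref{eq:avg}, the next test accepts with probability at least $(n+dL)^{-d}$, whatever the history. The removal thus ends with probability one. Finish the round by permuting the remaining $n$ qudits at random.

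Let $\mathcal B$ be the whole failure branch. It has invariant Kraus operators, which act trivially on each $Q_\lambda$. Also $\mathcal B=\mP\circ\mathcal B\circ\mP$. These facts give
\begin{equation}
\mathcal B=\sum_\lambda(1-p_\lambda)\,\mP_\lambda ,
\end{equation}
where $p_\lambda$ is the success probability in sector $\lambda$. Taking traces in the hypothesis shows $|p_\lambda-p|\le\delta$ for $\lambda\in\Lambda$. Repeating rounds until success realizes $\sum_{\lambda\in\Lambda}p_\lambda^{-1}\mF\circ\mP_\lambda$ on these sectors, and
\[
\|(p_\lambda^{-1}\mF-\mE)\circ\mP_\lambda\|_\diamond\le\frac{\delta+|p-p_\lambda|}{p_\lambda}\le\frac{4\delta}{p}.
\]
The $\mP_\lambda$ are branches of an instrument, so the sum obeys the same bound.

Finally, allow only $R=O(p^{-1}\log(1/\eps))$ rounds, and $O((n+dL)^d\log(RL/\eps))$ tests for each singlet removed. These cutoffs are reached with probability $O(\eps)$.
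\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pi}]
Apply Lemma \ref{lem:herald}(b) with $p=d^{-2n}$ and accuracy $\delta=p\eps$. Then apply Lemma \ref{lem:rewind} to the set of all sectors. The protocol $\mE'\circ\mP$ has the required error and cost.
\end{proof}

\section{Random Reflections and Reference Frames}\label{app:frame}

We identify a pure state with its projector $\phi$, write $d\phi$ for the Haar measure, and set $R_\phi=I-2\phi$.

\subsection{Random Reflections}

\begin{lemma}[copies of a random state]\label{lem:stock}
The state $\int d\phi\,\phi^{\otimes k}$ can be prepared within $\eps$ at cost $\poly(k,\log(1/\eps))$.
\end{lemma}

\begin{proof}
This is the maximally mixed state on the symmetric subspace. Given $j$ qudits in their symmetric subspace, append an ancilla and test all $j+1$ for symmetry. The accepting branch is $p_j$ times Werner's cloning channel \cite{Werner}, where
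\[
p_j=\frac{j+d}{d(j+1)}\ge\frac1d .
\]
That channel takes the maximally mixed symmetric state of $j$ qudits to the one of $j+1$ qudits. Make it deterministic by Lemma \ref{lem:rewind}, with $\Lambda$ the symmetric sector, and use it for $j=1,\dots,k-1$.
\end{proof}

\begin{lemma}[random reflection with a record]\label{lem:reflect}
The channel
\begin{equation}\label{eq:reflect}
\mathcal R_k(X)=\int d\phi\;R_\phi XR_\phi\otimes\phi^{\otimes k}
\end{equation}
from one qudit to $k+1$ qudits can be realized within $\eps$ at cost $\poly(k,1/\eps)$.
\end{lemma}

\begin{proof}
Prepare $k+l+1$ copies of a random $\phi$. By Lemma \ref{lem:herald}(c), herald $K=I-2S$ on the input and one copy $b$, with some constant prefactor $p$. Test $b$ together with $l$ further copies for symmetry, and discard these $l+1$ qudits. Declare success if both steps succeed.

For fixed $\phi$, acceptance of the symmetry test acts on $b$ as the effect
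\[
E=\frac{I+l\phi}{l+1}=\phi+\frac{I-\phi}{l+1}.
\]
The success branch on the input is $X\mapsto p\Tr_b[E_bK(X\otimes\phi)K]$. Since $\bra\phi_bK\ket\phi_b=R_\phi$ and $\|K\|=3$, it is within $9p/(l+1)$ of $X\mapsto pR_\phi XR_\phi$. The other $k$ copies are untouched. Averaging over $\phi$, we herald $p\mathcal R_k$ within $O(p/l)$. Take $l=\lceil1/\eps\rceil$ and apply Lemma \ref{lem:rewind}, with $n=1$, to this entire protocol, including the preparation of the copies.
\end{proof}

\subsection{Reference Frames}

\begin{lemma}[a rigid set of states]\label{lem:rigid}
There are pure states $f_1=\ket0\bra0,f_2,\dots,f_q$, spanning the Hermitian operators, and constants $A,\alpha>0$ with the following property. If pure states $\phi_1,\dots,\phi_q$ satisfy $|\Tr\phi_i\phi_j-\Tr f_if_j|\le\eta$ for all $i,j$, then some $g\in\W$ satisfies $\max_i\|\phi_i-g(f_i)\|_1\le A\eta^\alpha$.
\end{lemma}

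\begin{proof}
Consider orthogonal maps $O$ of the real Hilbert space of Hermitian operators. For a pure state $f$, the requirement that $O(f)$ be a pure state is a system of polynomial equations in $O$. By Wigner's theorem, the common solutions for all $f$ are exactly the elements of $\W$. By Hilbert's basis theorem, finitely many $f$ give the same solutions. Enlarge this list to contain $\ket0\bra0$ and to span.

If $\eta=0$, the two lists have the same Gram matrix. Then $f_i\mapsto\phi_i$ extends to an orthogonal map, which must lie in $\W$.

For $\eta>0$, use the \L ojasiewicz inequality \cite{BCR}: if $v,h\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $v$ does, then $h\le Av^\alpha$ for some $A,\alpha>0$. Apply it to lists of $q$ pure states, with $v$ the largest overlap error and $h$ the distance to the orbit of $(f_i)$.
\end{proof}

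Fix this list, and put $F=f_1\otimes\dots\otimes f_q$. An \emph{assisted protocol} may also append qudits in the states $f_i$.

\begin{lemma}[removing the assistance]\label{lem:frame}
Suppose an assisted protocol of cost $L$ uses at most $k\ge1$ of the states $f_i$ and realizes $\mC$ within $\eps$. Then an ordinary protocol of cost $L+\poly(k/\eps)$ realizes $\mC^{\W}$ within $O(\eps)$.
\end{lemma}

\begin{proof}
We first prepare $\Omega=\int_{\W}dg\,g(F^{\otimes k})$. By Lemma \ref{lem:stock}, make copies of independent Haar-random states $\phi_1,\dots,\phi_q$, and reserve $k$ of each. A SWAP test between $\phi_i$ and $\phi_j$ gives $+$ with probability $(1+\Tr\phi_i\phi_j)/2$. Using $O(\eta^{-2}\log(1/\beta))$ further copies, estimate all overlaps to accuracy $\eta$, with failure probability at most $\beta\le1/2$. Accept if each estimate is within $2\eta$ of $\Tr f_if_j$.

A ball of trace-distance radius $r\le1$ in the pure states has Haar measure $r^{2(d-1)}$. The acceptance probability is therefore at least $a=c\,\eta^{2(d-1)q}$ for some constant $c>0$. Choose $\beta=\eps a$.

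Given acceptance, the true overlap errors are at most $3\eta$, except with probability $\eps$. By Lemma \ref{lem:rigid}, the reserved copies are then within $O(k\eta^\alpha+\eps)$ of some mixture of the states $g(F^{\otimes k})$. Their actual state is $\W$-invariant, because the acceptance probability depends only on overlaps. The trace norm is convex and $\W$-invariant, so averaging over $\W$ gives the same bound on the distance to $\Omega$. Take $\eta=(\eps/k)^{1/\alpha}$, and make $O(a^{-1}\log(1/\eps))$ attempts. The cost is $\poly(k/\eps)$.

Now write the assisted protocol as $X\mapsto\mathcal A(X\otimes F^{\otimes k})$, with $\mathcal A$ an ordinary protocol. Every elementary step is $\W$-covariant, since $P^\pm$ are real and invariant. Hence so is $\mathcal A$, and
\[
\mathcal A(X\otimes\Omega)=\int_{\W}dg\;g\bigl[\mathcal A(g^{-1}(X)\otimes F^{\otimes k})\bigr].
\]
Conjugating a map by $g$ preserves its diamond norm. This also holds for transposition, as one sees by transposing the reference system as well. So the right side is within $\eps$ of $\mC^{\W}$.
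\end{proof}

\section{From Random Reflections to Arbitrary Gates}\label{app:gates}

\begin{lemma}[steering]\label{lem:steer}
An assisted protocol can apply any single-qudit unitary $U$ within $\eps$ at cost $\poly(1/\eps)$, uniformly in $U$.
\end{lemma}

\begin{proof}
Measure the distance between unitaries by the diamond distance between their channels.

Up to a phase, every unitary is a product of $r=2(d-1)$ reflections. To see this, give it determinant one and choose an eigenbasis $e_1,\dots,e_d$. It is then a product of $d-1$ matrices $\operatorname{diag}(e^{i\theta},e^{-i\theta})$ acting on the planes spanned by $e_j,e_{j+1}$. Each such matrix equals $R_\phi R_{\phi'}$ for two states on the equator of the Bloch sphere of that plane.

A round consists of $r$ applications of $\mathcal R_k$ to the data. By Eq.~\eqref{eq:reflect}, we may regard the states $\phi$ as independent Haar-random variables, independent of the data. Let $V_j$ be the product of all reflections applied in the first $j$ rounds.

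Whatever $V_j$ is, some choice of the next $r$ states gives $V_{j+1}=U$ up to a phase. Choices within a sufficiently small multiple of $\eps$ of these give error at most $\eps$. So $V_{j+1}$ is within $\eps$ of $U$ with conditional probability at least $c\,\eps^{4(d-1)^2}$. With
\[
M=O\bigl(\eps^{-4(d-1)^2}\log(1/\eps)\bigr),
\]
this happens for some $j\le M$, except with probability $\eps$.

After each reflection, apply SWAP tests between its $k$ record copies and the states $f_i$. The $f_i$ span the Hermitian operators, so the outcomes give an estimate $\hat\phi$. Some $k=\poly(M/\eps)$ ensures that all $rM$ reflections $R_{\hat\phi}$ are within $\eps/(rM)$ of the true ones, except with probability $\eps$. The estimated products $\hat V_j$ are then all within $\eps$ of $V_j$.

Stop at the first round in which $\hat V_j$ is within $2\eps$ of $U$, or after $M$ rounds. Except with probability $2\eps$, the applied unitary is within $3\eps$ of $U$. Neither the states $\phi$ nor the test outcomes depend on the data. The realized channel is thus a mixture of unitary channels, within $O(\eps)$ of the desired one.
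\end{proof}

\begin{lemma}[two-qudit gates and measurements]\label{lem:gates}
An assisted protocol can apply any two-qudit unitary, or measure a qudit in the computational basis, within $\eps$ at cost $\poly(1/\eps)$, uniformly in the unitary.
\end{lemma}

\begin{proof}
We use ideal single-qudit gates, supplied by Lemma \ref{lem:steer}. Each loop below ends with constant probability in a bounded number of iterations, and is cut off after logarithmically many. The total number of calls is $\polylog(1/\eps)$.

\emph{A nondestructive singlet test.} We first realize the projective measurement $\{\ket s\bra s,\,I-\ket s\bra s\}$ on
\[
\mathbb C^d\otimes\Lambda^{d-1}\mathbb C^d=\mathbb C\ket s\;\oplus\;(Q_\mu\otimes\ket v),\qquad\mu=(2,1^{d-2}).
\]
Here $\dim V_\mu=d-1$, and $\ket v$ spans the vectors of $V_\mu$ that are antisymmetric in the last $d-1$ qudits.

Test all $d$ qudits for antisymmetry. On rejection, the singlet component is annihilated, and only the factor $V_\mu$ of the other component has changed. Now repeatedly permute the qudits at random and test the last $d-1$ for antisymmetry. Each attempt succeeds with probability $1/(d-1)$, and success restores $\ket v$. Every overall rejecting Kraus operator is therefore a multiple of the projector onto $Q_\mu\otimes\ket v$, as required.

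\emph{Bell measurement.} Let $D$ run over the $d^2$ Weyl operators, the products of cyclic shifts and phase shifts of the computational basis. The vectors $(D^\dagger\otimes I)\ket s$ form an orthonormal basis of $\mathbb C^d\otimes\Lambda^{d-1}\mathbb C^d$. Test for them in turn, by conjugating the preceding measurement with $D$. Outcome $D$ has Kraus operator $\bra s(D\otimes I)$.

\emph{Computational basis.} An antisymmetry test on $\ket1\cdots\ket{d-1}$ prepares $\ket{\bar0}$ with constant probability. A Bell measurement of a qudit together with $\ket{\bar0}$ has Kraus operators $d^{-1/2}\bra0D$. This is a measurement in the computational basis.

\emph{An entangling gate.} Put $G_{jk}=I-2\ket{jk}\bra{jk}$. The operator $K=I-2S_{1a}S_{2b}$ is real and invariant, and $\bra{00}_{ab}K\ket{00}_{ab}=G_{00}$. Take qudits $1,2$ from two singlets and prepare $a,b$ in $\ket{00}$. Herald $K$ by Lemma \ref{lem:herald}(c), and measure $a,b$. With constant probability, this yields the program state of $G_{00}$.

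Teleport two data qudits through this program by Bell measurements. This applies $G_{00}(D_1\otimes D_2)$, with known, uniformly random $D_1,D_2$. Following it by $D_1^\dagger\otimes D_2^\dagger$ leaves $G_{jk}$, with a known, uniformly random pair $(j,k)$.

The $G_{jk}$ are $d^2$ commuting involutions. From any accumulated product, further repetitions reach $G_{00}$ within $d^2$ steps with probability at least $d^{-2d^2}$. Stop when this happens.

\emph{General gates.} Any entangling two-qudit gate, together with all single-qudit gates, generates every unitary on two or more qudits exactly \cite{BB}. On two qudits, the length needed is uniformly bounded. Indeed, the sets of products of length at most $l$ are compact and cover the group. By Baire's theorem one of them has nonempty interior, and finitely many of its translates cover the group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
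Every branch of an elementary step is $\W$-covariant. Composition, summation, and limits preserve covariance, which proves necessity.

Conversely, by Stinespring dilation and Ref.~\cite{BB}, every instrument $\mE$ has a finite circuit, with the label computed from the final measurements. Lemmas \ref{lem:steer} and \ref{lem:gates} approximate this circuit by an assisted protocol. Lemma \ref{lem:frame} then approximates $\mE^{\W}$, which equals $\mE$ if $\mE$ is covariant.

For exactness, fix $n$, $m$, and the set of labels. The exactly realizable instruments form a convex set, because the controller can choose a protocol at random. We have shown that its closure is the set of $\W$-covariant instruments. A finite-dimensional convex set contains the relative interior of its closure \cite{Rock}. An instrument whose Choi matrices are all positive definite lies in this relative interior, since the remaining constraints are affine.
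\end{proof}

\section{Quasilinear Cost in the Circuit Size}\label{app:cost}

Appendix \ref{app:gates} already gives cost $\poly(T/\eps)$. To improve on this, we use its expensive gates only at the inputs and outputs. In between, we run a fault-tolerant computation with cheap noisy gates, supplied by the exact part of Theorem \ref{thm:char}.

We use the threshold theorem \cite{AB,AGP} in the following form, which includes the usual compilation into a finite qubit gate set. There are a finite set $\mathsf G$ of qubit operations and a constant $p_0>0$ such that a circuit of size $T$ is reproduced within $\eps$ by three stages:
\begin{enumerate}
\item a noiseless encoder of size $\polylog(T/\eps)$ for each input wire;
\item a circuit of $T'=T\polylog(T/\eps)$ operations from $\mathsf G$, each of which independently suffers a fault on its own qubits with probability $p_0$;
\item a noiseless decoder of size $\polylog(T/\eps)$ for each output wire.
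\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
We construct an assisted protocol for $\mC$ that uses few of the states $f_i$.

\emph{Qubits.} Store each qubit in the two-dimensional factor $V_{(2,1)}$ of three qudits. Let $\mathcal I$ embed a qubit in this factor, with $Q_{(2,1)}$ maximally mixed. Let $\mathcal D$ measure the sector and return this factor, or return $\ket0$ in any other sector. Then $\mathcal D\circ\mathcal I$ is the identity. For $\mathcal G\in\mathsf G$, the operation $\mathcal I\circ\mathcal G\circ\mathcal D$, with $\mathcal I$ and $\mathcal D$ applied to each qubit, is $\mathrm{SU}(d)$-covariant.

\emph{Handedness tokens.} Let $\mathsf t\in\W$ be transposition. For an $\mathrm{SU}(d)$-covariant operation $\mathcal A$, define $\widehat{\mathcal A}$ as follows. It takes three additional qudits, measures $\{\Pi_+,\Pi_-,I-\Pi_+-\Pi_-\}$ on them, and discards them. According to the outcome, it applies $\mathcal A$, $\mathsf t\circ\mathcal A\circ\mathsf t$, or the operation $\mathcal N$ that makes all outputs maximally mixed. Then $\widehat{\mathcal A}$ is $\W$-covariant. Given one \emph{token} $\tau_+$, it acts as $\mathcal A$.

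\emph{Noisy gates.} For $\mathcal A=\mathcal I\circ\mathcal G\circ\mathcal D$, the operation $(1-p_0)\widehat{\mathcal A}+p_0\mathcal N$ has positive definite Choi matrices. By Theorem \ref{thm:char}, it has an exact protocol, whose cost is a constant because $\mathsf G$ is finite. Viewed through $\mathcal D$, it applies $\mathcal G$ with an independent fault of probability $p_0$. So stage 2 costs $O(T')$, given $T'$ tokens.

\emph{Multiplying tokens.} Now let $\mathcal A$ prepare $\tau_+^{\otimes M}$, with $M=4d^6$. By Lemma \ref{lem:herald}(b), we can herald $d^{-6}\widehat{\mathcal A}$ at polylogarithmic cost. Each attempt spends one token, and returns $M$ tokens with probability $d^{-6}$.

Starting from $b$ tokens, the count after $j$ attempts is $b-j+MB_j$, where $B_j$ is binomial with mean $jd^{-6}$. By the Chernoff bound, this count is at least $b+j$, except with probability $e^{-cj}$. It cannot vanish for $j<b$. With $b=O(\log(1/\eps))$, a union bound over $j\ge b$ shows that $T'+b$ attempts yield $T'$ tokens, except with probability $\eps$. Their total cost is $T\polylog(T/\eps)$.

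\emph{Inputs and outputs.} The encoders, the decoders, the final measurements, and the $b$ initial tokens need $H=w\polylog(T/\eps)$ elementary qudit operations. Perform each within $\eps/H$ by Lemmas \ref{lem:steer} and \ref{lem:gates}. This costs $\poly(H/\eps)$, and it is the only part that uses the states $f_i$. Lemma \ref{lem:frame} now realizes $\mC^{\W}$ at cost
\[
T\polylog(T/\eps)+\poly(H/\eps),
\]
which has the stated form.
\end{proof}

\section{Other Symmetries and Optimal Conversion}\label{app:apps}

\begin{proof}[Proof of Theorem \ref{thm:galois}]
Appending $\tau$ is $\Gamma$-covariant, so the condition is necessary.

Conversely, let $\mE$ be $\Gamma$-covariant. The assignment $g(\tau)\mapsto g\circ\mE\circ g^{-1}$ is well defined and uniformly continuous on the compact orbit of $\tau$. Let $\mC$ be the following instrument, which has no symmetry. It performs tomography on $k$ copies of an unknown state of this orbit. It chooses $\hat g$ with $\hat g(\tau)$ nearest to the estimate, and applies $\hat g\circ\mE\circ\hat g^{-1}$ to the data. For large $k$,
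\[
\bigl\|\mC\bigl(\,\cdot\otimes g(\tau)^{\otimes k}\bigr)-g\circ\mE\circ g^{-1}\bigr\|_\diamond\le\eps\qquad\text{for all }g\in\W.
\]
Conjugating by $g^{-1}$ and averaging shows that $\mC^{\W}(\,\cdot\otimes\tau^{\otimes k})$ is within $\eps$ of $\mE$. Theorem \ref{thm:char} approximates $\mC^{\W}$.

Finally, let $\Gamma$ be any closed subgroup, and put $\tau_k=\int_\Gamma d\gamma\,\gamma(F)^{\otimes k}$. Each $\tau_k$ is a marginal of the next. Their stabilizers are thus a decreasing sequence of closed subgroups containing $\Gamma$. In a compact Lie group such a sequence is eventually constant, since each strict decrease lowers the dimension, or keeps it and lowers the number of components.

If $g$ fixes every $\tau_k$, it preserves all moments of the uniform measure on the orbit $\Gamma F$, and hence preserves that measure. So $g(F)=\gamma(F)$ for some $\gamma\in\Gamma$. Since the $f_i$ span, $g=\gamma$. The eventual stabilizer is therefore $\Gamma$.
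\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Write $\rho=U\rho_0U^\dagger$ with $\rho_0$ diagonal. The state $\sigma(\rho_0)$ commutes with all diagonal unitaries, so it is diagonal too. Hence $\rho^{\mathsf T}=\bar U\rho_0\bar U^\dagger$ is an allowed input, and $\sigma(\rho^{\mathsf T})=\sigma(\rho)^{\mathsf T}$. The task is thus invariant under $\W$. Both error measures are convex in the channel. So neither twirling nor randomly permuting the inputs and outputs increases the worst-case error.

With both random permutations included, the channel factors into three stages:
\begin{enumerate}
\item apply the Schur transform, measure $\lambda$, and discard $V_\lambda$;
\item apply a channel from $\bigoplus_\lambda Q_\lambda$ to $\bigoplus_\mu Q_\mu$;
\item measure $\mu$, prepare the maximally mixed state of $V_\mu$, and invert the Schur transform.
\end{enumerate}
At fixed $d$, the spaces in stage 2 have dimension $\poly(N,M)$, so this stage has a circuit of polynomial size. The Schur transform on $k$ qudits has circuits of size $\poly(k,d,\log(1/\eta))$ for error $\eta$ \cite{BCH}. The maximally mixed state of $V_\mu$ is a uniformly random standard tableau, which can be sampled box by box using the hook length formula.

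The channel therefore has a circuit of size $\poly(N,M,\log(1/\eta))$. Theorem \ref{thm:cost} realizes its twirl within $O(\eta)$. Taking $\eta$ to be a small multiple of $\eps^2$ controls both the trace distance and the infidelity.
\end{proof}

\end{document}
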